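# Randomization as Privacy Noise: Optimal Confidence Intervals for Federated Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A private randomized experiment contains two kinds of randomness: the coins that assign treatments and the noise that protects outcomes. The confidence intervals of Chen, Cormode, Bharadwaj, Romov and Özgür (2023) pay for both. We show that under secure aggregation the coins can replace part of the noise, sometimes asymptotically all of it, and we determine exactly how much. For $n$ users with outcomes in $[-R,R]$, under $\mu$-Gaussian differential privacy, the locally minimax half-width of a $(1-\alpha)$-interval for the population average treatment effect is

$$
(1+o(1))\,z_{1-\alpha/2}\sqrt{\max\Big\{\frac vn,\ \frac{h^+}{n}+\frac{16R^2}{n^2\mu^2}\Big\}} .
$$

Here $v/n$ is the non-private variance, and $h^+\le v$ is the largest variance of individual effects compatible with the two outcome distributions. We also find the exact width for the sample average treatment effect. A two-round protocol attains both widths, with privacy and coverage guaranteed at every sample size. The matching lower bounds hold even for a trusted curator.

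## 1 Introduction

Since Neyman and Fisher, random assignment has been the basis for attaching error bars to causal effects. When the outcomes are sensitive, differential privacy (DP) calls for further randomness. In the distributed model, users generate this noise themselves, and a secure aggregation protocol (SecAgg) shows the server only the sum of their messages.

Chen et al. (2023) introduced this model to experiment design. They treat both the population and the sample average treatment effect (PATE and SATE), privatizing each arm with the Poisson binomial mechanism (PBM). For equal arms, their Theorems 4.3 and 4.5 give finite-sample confidence intervals (CIs) of half-width

$$
\sqrt{2\hat\sigma^2\log(2.01/\alpha)}+\gamma, \tag{1}
$$

where $\hat\sigma^2$ estimates the non-private variance and $\gamma$ accounts for the privacy noise and other corrections. They prove no lower bound.

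Their definition of privacy compares the output distributions under two tables of potential outcomes. Under this definition the assignment is part of the mechanism's randomness. If each device flips its own coin, SecAgg keeps the coins from the server, and the estimation error they cause also masks each user. The difficulty is that the size of this error depends on how the two potential outcomes of a user are related, which no experiment reveals. Privacy must nevertheless hold for every table.

This paper makes three contributions.

- **A protocol.** It certifies a lower bound on the variance supplied by the coins and adds only the shortfall, plus a small smoothing term. It is private for every table (Theorem 3.1) and covers PATE and SATE for every $n$ and every allocation (Theorem 3.3).
- **Shorter intervals.** The multiplier in (1) becomes $z_{1-\alpha/2}$. The sum of the sampling and privacy variances becomes a maximum, and the privacy term no longer depends on the size of the smaller arm (Theorem 5.1). The gain over PBM, and over the central Gaussian mechanism, is unbounded as the treated share decreases.
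- **Matching lower bounds.** For both estimands the widths are optimal, including the constant (Theorem 5.2). This locates the exact privacy level at which privacy starts to cost anything to first order.

### 1.1 Related Works

**Private causal inference.** Chen et al. (2023) is the closest work. Javanmard et al. (2023) and Lebeda et al. (2025) study private treatment effect estimation with a curator, and Ohnishi and Awan (2023) study the local model. Karwa and Vadhan (2018) give finite-sample private CIs for a normal mean, with nearly matching lower bounds. We know of no earlier work that determines the optimal width when the assignment is secret.

**Finite-sample intervals.** Without privacy, intervals for a bounded mean can be valid for all $n$ and have the normal-theory width asymptotically (Romano and Wolf, 2000; Austern and Mackey, 2022; Martinez-Taboada and Ramdas, 2026). We follow Austern and Mackey in using the zero-bias coupling of Goldstein and Reinert (1997). Sandoval et al. (2026) and Freidling (2026) give non-private finite-sample intervals for SATE. Bounding an unidentified variance through extreme couplings is due to Aronow, Green and Lee (2014). We need both extremes, one for coverage and the other for privacy.

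**Privacy from existing randomness.** That secret sampling amplifies privacy is well known (Kasiviswanathan et al., 2011; Balle et al., 2018). It explains why the size of the smaller arm drops out of our privacy term. Noiseless privacy (Duan, 2009; Bhaskar et al., 2011) uses other users' contributions as noise, under distributional assumptions on the data. We avoid such assumptions by a private check in the style of propose-test-release (Dwork and Lei, 2009).

## 2 Problem Setup and Preliminaries

User $i\in[n]$ has a row $y_i=(y_i(t),y_i(c))\in[-R,R]^2$ of potential outcomes, receives $T_i\in\{t,c\}$, and observes $X_i=y_i(T_i)$. For a fixed table $\mathbf y$, the SATE is $\Delta_{\mathsf s}=\frac1n\sum_i(y_i(t)-y_i(c))$. For i.i.d. rows with marginals $P=(P_t,P_c)$, the PATE is $\Delta_{\mathsf p}=\mathbb E[Y(t)-Y(c)]$.

The allocation probabilities are $p_t\in(0,1)$ and $p_c=1-p_t$, and $q=p_tp_c$. Let $\sigma_j^2$ be the variance of $P_j$, and put

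$$
v=\frac{\sigma_t^2}{p_t}+\frac{\sigma_c^2}{p_c},\qquad h^+=\max\mathsf{Var}\big(Y(t)-Y(c)\big),\qquad h^-=\min\mathsf{Var}\big(Y(t)-Y(c)\big).
$$

The extrema are over all couplings of $P_t$ and $P_c$. They are attained by the two monotone couplings and are continuous under weak convergence of $P$. Every coupling satisfies

$$
q\,\mathsf{Var}\Big(\frac{Y(t)}{p_t}+\frac{Y(c)}{p_c}\Big)=v-\mathsf{Var}\big(Y(t)-Y(c)\big), \tag{2}
$$

so $h^-\le h^+\le v$. The optimal standard errors will be given by

$$
s_{\mathsf p}^2=\max\Big\{\frac vn,\ \frac{h^+}n+\frac{16R^2}{n^2\mu^2}\Big\},\qquad s_{\mathsf s}^2=s_{\mathsf p}^2-\frac{h^-}n . \tag{3}
$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_u=\Phi^{-1}(u)$.

### 2.1 Secure aggregation and DP

**Secure aggregation.** As in Chen et al. (2023), SecAgg is an ideal primitive that reveals the modular sum of the messages and nothing else. Users follow the protocol and keep their local randomness to themselves. In our protocol, this randomness includes $T_i$.

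**Differential privacy.** For two laws, let

$$
d_G(Q,Q')=\sup_E\big|\Phi^{-1}(Q(E))-\Phi^{-1}(Q'(E))\big|,
$$

where equal infinite values have difference zero.

**Definition 2.1 (Gaussian DP; Dong, Roth and Su, 2022).** A protocol is $\mu$-GDP if the laws of the server's view under any two tables differing in one row are within $d_G$-distance $\mu$.

This implies $(a,a\mu^2/2)$-Rényi DP for every order $a>1$, with the same neighboring tables as in Chen et al. We use three facts. The first two are from Dong, Roth and Su.

- **(G1)** $d_G$ obeys the triangle inequality and does not increase under randomized post-processing. If $W$ has the same law in two experiments and the conditional laws of $Z$ given $W$ are always within $\mu$, then so are the laws of $(W,Z)$.
- **(G2)** $d_G(Q_1\otimes Q_2,Q_1'\otimes Q_2')^2\le d_G(Q_1,Q_1')^2+d_G(Q_2,Q_2')^2$.
- **(G3)** If $e^{-\varepsilon}\le dQ/dQ'\le e^{\varepsilon}$, then $d_G(Q,Q')\le4\varepsilon/3$.

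To see (G3), note that the log-odds of any event differ by at most $2\varepsilon$. The normal hazard $H=\phi/\bar\Phi$ is increasing and convex (Sampford, 1953). Hence $(\log(\Phi/\bar\Phi))'(z)=H(z)+H(-z)\ge2H(0)>3/2$.

## 3 A Distributed DP Framework with Secret Assignments

Except in Section 6, we rescale to $R=1$. Let $n\ge2$ and $b=2/q\ge8$.

A *tuning* consists of integers $J\ge1$ and $1\le n_0\le n/2$, and reals $\tau>0$, $\lambda\ge2b$ and $0<\beta_0\le\beta\le\alpha/5$. It is *admissible* if

$$
\frac4\tau+\frac{35b}{\lambda^2}+\frac{4\beta_0}{\lambda\,\phi(\tau/\lambda)}\le\mu . \tag{4}
$$

Admissible tunings always exist. Set $n_1=n-n_0$ and

$$
\lambda_0=b+\frac7\mu,\qquad L_0=\log\frac{10J}{\beta_0},\qquad L=\log\frac4\beta,
$$

$$
\zeta=\frac1J+2\sqrt{\frac{bL_0}{n_0}}+\frac{6\lambda_0L_0\sqrt J}{n_0},\qquad \Gamma=2b(n\zeta+n_0+1).
$$

**Algorithm 1: ATE estimation with secret assignments**

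▷ **Assignment.** Each user independently draws $T_i$, with $\Pr\{T_i=j\}=p_j$, and keeps it secret. The server draws a public, uniformly random set $D$ of $n_0$ users.

▷ **Pilot round.**

1. Split $[-1,1]$ into $J$ equal bins. User $i\in D$ forms the vector in $\mathbb R^{2J}$ with entry $1/p_{T_i}$ at position $(T_i,\text{bin of }X_i)$ and zeros elsewhere.
2. The vectors are aggregated with independent Laplace noise of scale $\lambda_0$ in each coordinate.
3. For each arm, the server divides the cumulative sums by $n_0$, takes running maxima, clips to $[0,1]$, and sets the last value to $1$. This is the distribution function of a law $\hat P_j$ on the bin midpoints.
4. Let $\hat m_j$ be the mean of $\hat P_j$, and let $\hat v,\hat h^\pm$ be the values of $v,h^\pm$ at $\hat P$. The server broadcasts $\hat m_t$, $\hat m_c$ and
$$
\rho=\big(\tau^2+\Gamma-n(\hat v-\hat h^+)\big)_+ .
$$

▷ **Main round.** User $i\notin D$ computes

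$$
A_i=\hat m_t-\hat m_c+\mathbf 1\{T_i=t\}\frac{X_i-\hat m_t}{p_t}-\mathbf 1\{T_i=c\}\frac{X_i-\hat m_c}{p_c}.
$$

The server obtains $\sum_{i\notin D}A_i+G+\Xi$. Here $G\sim N(0,\rho)$, and $\Xi$ is an independent sum of two independent Laplace variables of scale $\lambda$.

▷ **Estimation.** The estimate $\hat\Delta$ is this aggregate divided by $n_1$.

All the noise is infinitely divisible and is generated by the users, as Gaussian shares and differences of gamma variables. Both aggregates are computed over a finite group by Lemma 4.1, with failure probability $\beta_0/15$. The theorems below include this discretization.

### 3.1 Privacy of Algorithm 1

**Theorem 3.1.** For every admissible tuning, Algorithm 1 is $\mu$-GDP.

Let $W$ denote $D$ together with the pilot output. Given $W$, the variable $A_i$ lies in a fixed interval of length $b$. Given also its row, it has mean $y_i(t)-y_i(c)$ and variance

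$$
V(y_i)=q\Big(\frac{y_i(t)-\hat m_t}{p_t}+\frac{y_i(c)-\hat m_c}{p_c}\Big)^2\le2b. \tag{5}
$$

Changing a row therefore moves the mean of the aggregate by at most $4$, whatever the allocation. The next lemma shows that the other users' coins mask this change almost as well as Gaussian noise of the same variance.

**Lemma 3.2.** Let $b\ge8$ and $\lambda\ge2b$. Suppose that, given a random element $W$:

- $S$ is a finite sum of independent variables, each Gaussian or confined to an interval of length $b$;
- $A$ and $A'$ are independent of $S$, and each has range at most $b$ and variance at most $2b$;
- their means $a,a'$ do not depend on $W$, and $|a-a'|\le4$.

Let $\Xi$ be as above and independent of everything else. If $\Pr\{\mathsf{Var}(S\mid W)<\tau^2\}\le\beta_1$, then the laws of $(W,A+S+\Xi)$ and $(W,A'+S+\Xi)$ are within $d_G$-distance

$$
\frac4\tau+\frac{35b}{\lambda^2}+\frac{2\beta_1}{\lambda\,\phi(\tau/\lambda)} .
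$$

The variance check is allowed to fail, and no additive $\delta$ enters the privacy guarantee. The term $\Xi$ controls the far tails even when the check fails.

### 3.2 Non-asymptotic coverage guarantees

**Theorem 3.3.** Take any admissible tuning. Put $z'=z_{1-\alpha/2+2\beta}$ and

$$
\hat S_{\mathsf p}^2=\max\{n\hat v,\ n\hat h^++\tau^2\},\qquad \hat S_{\mathsf s}^2=\hat S_{\mathsf p}^2-n\hat h^- .
$$

For $\star\in\{\mathsf p,\mathsf s\}$, let

$$
\hat w_\star=\frac1{n_1}\Big(z'\sqrt{\hat S_\star^2+2\Gamma}+3\lambda L+\sqrt{8n_0L}\Big).
$$

Then $\Pr\{\Delta_\star\in\hat\Delta\pm\hat w_\star\}\ge1-\alpha$. This holds for every distribution when $\star=\mathsf p$ and for every table when $\star=\mathsf s$.

Both privacy and coverage use the following inequality.

**Lemma 3.4.** Let $S$ be a centered finite sum of independent variables, each Gaussian or confined to an interval of length $b$, and let $\varsigma^2=\mathsf{Var}(S)$. For all $z\ge0$,

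$$
\Pr\{S>\varsigma z+b(2+z^2/3)\}\le\bar\Phi(z).
$$

## 4 A Discrete Mechanism for SecAgg

A sum of rounded messages can reveal more than the sum of the unrounded messages. We avoid this by rounding with a band-limited kernel, an application of Widrow's quantization theorem (Widrow, Kollár and Liu, 1996). Kalinin and Pagh (2026) give a related post-processing construction for a single curator.

**Lemma 4.1.** Let at most $n$ users hold random vectors $u_i\in\mathbb R^d$ whose sum $U$ satisfies $\mathbb E\|U\|_\infty\le B$, for a public $B$. For each $\delta\in(0,1)$ there is a local randomizer into $\mathbb Z_Q^d$, with $\log Q=O(\log(nd(B+2)/\delta))$, such that:

1. given all the $u_i$, the law of the modular sum depends only on $U$;
2. the server can decode a vector $\tilde U$ with $\Pr\{\|\tilde U-U\|_1>1\}\le\delta$.

By the first property, it suffices to prove privacy for the real-valued sums.

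## 5 Optimal Width of the Confidence Intervals

Fix $\alpha\in(0,1)$ and $P$ with $\sigma_t,\sigma_c>0$. The allocation and the privacy level may vary with $n$ in any way such that

$$
\kappa:=n\min(q,\mu)\to\infty .
$$

An *instance* is a pair of outcome laws for PATE, and a table for SATE. Instances *converge to $P$* if the two laws, or the empirical laws of the two columns, converge weakly to $(P_t,P_c)$. We evaluate $s_\star$ in (3) at $P$.

**Theorem 5.1.** There are admissible tunings, not depending on $P$, such that for both estimands and along every sequence of instances converging to $P$,

$$
\frac{\hat w_\star}{z_{1-\alpha/2}\,s_\star}\to1\quad\text{in probability}.
$$

The aggregated message has $O(\log n)$ bits for each main user and $O(\log^{3/2}n)$ bits for each of the $o(n)$ pilot users.

**Theorem 5.2.** Fix $\star\in\{\mathsf p,\mathsf s\}$. Consider any sequence of procedures, possibly run by a trusted curator, with these properties:

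1. The assignment vector is independent of the table, and the arm sizes satisfy $n_j/(np_j)\to1$ in probability.
2. The interval $\mathcal I_n$ is a randomized function of $(T_i,X_i)_{i\le n}$.
3. The law of $\mathcal I_n$ given the table is $\mu$-GDP.
4. The worst-case coverage of $\Delta_\star$ is at least $1-\alpha-o(1)$.

Then for every $c\in(0,1)$ there is a sequence of instances converging to $P$ along which

$$
\Pr\{|\mathcal I_n|\le2c\,z_{1-\alpha/2}\,s_\star\}\not\to1 .
$$

The proof compares two populations that generate the same observations. In one, individual effects vary as much as possible and the coins supply little noise, so the procedure must add its own. It must add the same noise in the other population, where effects vary as little as possible and the randomization error is largest. A Bayesian form of Hájek's (1970) convolution argument makes this precise.

## 6 Comparison and Limitations

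The table gives the variance of each PATE estimator to first order as $\mu\to0$. The first two rows are the private methods compared by Chen et al. (2023), calibrated for a fixed assignment.

| Method | Variance |
|---|---|
| PBM in each arm | at least $\dfrac vn+\dfrac{4R^2}{n^2\mu^2}\big(p_t^{-2}+p_c^{-2}\big)$ |
| Central Gaussian | $\dfrac vn+\dfrac{4R^2}{n^2\mu^2}\max\big(p_t^{-2},p_c^{-2}\big)$ |
| Algorithm 1 | $\max\Big\{\dfrac vn,\ \dfrac{h^+}n+\dfrac{16R^2}{n^2\mu^2}\Big\}$ |

The first row needs only $(2,\mu^2)$-Rényi DP. PBM is unbiased, and its variance is smallest when all inputs equal $-R$. Changing one input to $R$ and applying the Hammersley–Chapman–Robbins inequality bounds that variance below by $(2R/n_j)^2/(e^{\mu^2}-1)$ in arm $j$.

**Fixed privacy level.** At $\alpha=0.05$, the leading multiplier falls from $2.72$ in (1) to $1.96$.

**When privacy is free.** For both estimands, (3) equals its non-private value exactly when

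$$
n\mu^2(v-h^+)\ge16R^2 .
$$

For example, take equal arms and outcomes in $\{-R,R\}$, with probability $\theta<1/2$ of $R$ in both arms. The condition becomes $n\mu^2\theta(1-2\theta)\ge2$.

**Small treatment groups.** As $p_t\to0$, both variances in (3) are asymptotic to $\max\{v/n,\,16R^2/(n\mu)^2\}$. At $\mu=4R/\sqrt{nv}$, Algorithm 1 still has the non-private width to first order. The standard errors of the other two methods are larger by a factor of at least about $1/(2p_t)$.

**Limitations.** The protocol of Chen et al. uses one round and complete randomization, and it stays private if the assignments are disclosed. Ours uses two rounds and independent coins that must remain secret. A further release that reuses those coins needs a joint privacy analysis. Optimality is to first order: our constants are not tuned, and at fixed $\mu$ our remainder decays more slowly than the $O(1/n)$ term in (1).

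## A Omitted Proofs

We use the zero-bias construction of Goldstein and Reinert (1997, Lemma 2.1). For $S$ as in Lemma 3.4 with $\varsigma>0$, there is an absolutely continuous variable $S^*$ such that

$$
\mathbb E[Sf(S)]=\varsigma^2\,\mathbb Ef'(S^*)\ \text{ for all Lipschitz } f,\qquad |S^*-S|\le b. \tag{6}
$$

To obtain it, choose a centered summand with probability proportional to its variance and replace it by its zero-biased version. A Gaussian summand can be left unchanged. Any other summand stays in the convex hull of its support.

### A.1 Proof of Lemma 3.4

The case $\varsigma=0$ is trivial, so rescale to $\varsigma=1$. Let $M=\bar\Phi/\phi$. Then $M(x)=\int_0^\infty e^{-xy-y^2/2}dy$, so $M'(x)=xM(x)-1$ is negative and increasing. Define

$$
K(u)=\int_0^uye^{by}dy,\qquad f_1(x)=\int_0^\infty e^{xu-K(u)}du,\qquad f_2(x)=M(x-b).
$$

Both $f_1$ and $f_1'$ are positive and increasing. Integration by parts and the monotonicity of $M$ give

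$$
f_1'(x+b)=1+xf_1(x)\quad(x\in\mathbb R),\qquad f_2'(x+b)\le xf_2(x)-1\quad(x\ge0).
$$

Put $x_0=z+b(1+z^2/3)$, and choose $\omega\in(0,1)$ with $\omega f_1(x_0)=(1-\omega)f_2(x_0)$. Let $f=\omega f_1$ on $(-\infty,x_0]$ and $f=(1-\omega)f_2$ on $(x_0,\infty)$. This function is Lipschitz. For $|x^*-x|\le b$ and $x^*\ne x_0$, we claim that

$$
xf(x)-f'(x^*)\ge\mathbf 1\{x>x_0+b\}-\omega .
$$

There are three cases.

- If $x\le x_0$, then $f'(x^*)\le\omega f_1'(x+b)=\omega+xf(x)$.
- If $x>x_0+b$, then $f'(x^*)\le(1-\omega)f_2'(x+b)\le xf(x)-(1-\omega)$.
- If $x_0<x\le x_0+b$, then, because $x_0\ge b$ and $yM(y)$ is increasing,
$$
f'(x^*)\le\omega f_1'(x_0)\le\omega+(x_0-b)\omega f_1(x_0)=\omega+(1-\omega)(x_0-b)M(x_0-b)\le\omega+xf(x).
$$

Taking expectations and using (6) gives $\Pr\{S>x_0+b\}\le\omega$. Also $\omega/(1-\omega)\le M(z)/f_1(x_0)$. Hence $\omega\le\bar\Phi(z)$ will follow from $f_1(x_0)\ge M(-z)$.

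Let $a=2b/3$ and substitute $y=(e^{au}-1)/a$. Since $\sinh x\ge x$, we have $y\,dy/du\ge ue^{bu}$, so $K(u)\le y^2/2$. Since $\log(1+x)\ge2x/(2+x)$, we have $u\ge y/(1+by/3)$. Thus

$$
f_1(x_0)\ge\int_0^\infty\exp\Big(\frac{(x_0-a)y}{1+by/3}-\frac{y^2}2\Big)dy=M(-z)\,\mathbb E\exp\Big(\frac{(x_0-a)Y}{1+bY/3}-zY\Big),
$$

where $Y$ has density proportional to $e^{zy-y^2/2}$ on $(0,\infty)$. This variable satisfies $\mathbb EY\ge z$ and $\mathbb EY^2=1+z\mathbb EY$.

Put $r=1+b\,\mathbb EY^2/(3\,\mathbb EY)$. Cauchy–Schwarz gives $\mathbb E[Y/(1+bY/3)]\ge\mathbb EY/r$, and

$$
zr\le z+b(1+z^2)/3=x_0-a .
$$

The last exponent therefore has nonnegative mean, and Jensen's inequality finishes the proof. $\square$

### A.2 Proof of Lemma 3.2

The density of $\Xi$ is $k(x)=(1+|x|/\lambda)e^{-|x|/\lambda}/(4\lambda)$. It satisfies

$$
|k'|\le k/\lambda,\qquad |k''|\le k/\lambda^2,\qquad k(x+u)\le\sqrt e\,k(x)\ \text{ for }|u|\le b. \tag{7}
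$$

These inequalities persist under integration of translates of $k$ against a positive measure.

**Replacing $A$ by its mean.** Let $f$ be the density of $S+\Xi$ given $W$. By Taylor's formula and (7),

$$
|\mathbb E[f(x-A)\mid W]-f(x-a)|\le\sqrt e\,b\lambda^{-2}f(x-a).
$$

Since $b/\lambda^2\le1/32$, the log-ratio of these two densities is at most $1.8b/\lambda^2$ in absolute value. By (G3), replacing $A$ by $a$ and $A'$ by $a'$ costs at most $5b/\lambda^2$ in total.

**Deterministic shifts, given $W$.** Fix an event $E$, and put

$$
\psi_W(x)=\Pr\{(W,x+S+\Xi)\in E\mid W\},\qquad I=\phi\circ\Phi^{-1}.
$$

Applying (7) to $E$ and to its complement gives

$$
|\psi_W'|\le\min(\psi_W,1-\psi_W)/\lambda. \tag{8}
$$

We claim that whenever $\varsigma^2=\mathsf{Var}(S\mid W)\ge\tau^2$,

$$
|\psi_W'|\le\Big(\frac1\tau+\frac{7.5\,b}{\lambda^2}\Big)I(\psi_W). \tag{9}
$$

Fix $W$ and $x$. Translating the event, we may assume that $S$ is centered. Taking complements if needed, we may assume that $u=\psi_W(x)\le1/2$. The case $u=0$ follows from (8), so write $u=\bar\Phi(z)$ with $z\ge0$.

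Let $H=\phi(z)/u$, so that $H\ge\max(z,\sqrt{2/\pi})$. If $H\ge\tau/\lambda$, then (8) implies (9). Assume therefore that $\tau>\lambda H$.

Write $\psi_W(x)=\mathbb Eg(x+S)$, where $g$ takes values in $[0,1]$ and satisfies (7). By (6),

$$
|\psi_W'(x)|\le\frac{|\mathbb E[Sg(x+S)]|}{\varsigma^2}+\frac{\sqrt e\,bu}{\lambda^2}.
$$

Among weights in $[0,1]$ with mean $u$, the weighted mean of $S$ is largest when the weight is placed on the top $u$-fraction of its law. Lemma 3.4, applied to $S$ and $-S$, thus gives

$$
|\mathbb E[Sg(x+S)]|\le\int_z^\infty\big(\varsigma y+b(2+y^2/3)\big)\phi(y)\,dy=\varsigma\phi(z)+\frac b3\big(7u+z\phi(z)\big).
$$

Using $\varsigma\ge\tau>\lambda H$ and $z\le H$, we obtain

$$
\frac{|\psi_W'(x)|}{\phi(z)}\le\frac1\tau+\frac b{\lambda^2}\Big(\frac7{3H^3}+\frac1{3H}+\frac{\sqrt e}H\Big).
$$

The bracket is below $7.1$ for $H\ge\sqrt{2/\pi}$. This proves (9).

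**Averaging over $W$.** Let $\psi=\mathbb E\psi_W$. It satisfies (8). It is either constant or takes values in $(0,1)$, and only the second case needs attention. By concavity of $I$,

$$
|\psi'|\le\Big(\frac1\tau+\frac{7.5\,b}{\lambda^2}\Big)I(\psi)+\frac{\beta_1}{2\lambda}.
$$

Where $|\Phi^{-1}(\psi)|\ge\tau/\lambda$, inequality (8) already gives $|\psi'|\le I(\psi)/\tau$. Elsewhere $I(\psi)\ge\phi(\tau/\lambda)$. Hence $\Phi^{-1}\circ\psi$ is Lipschitz with constant

$$
\frac1\tau+\frac{7.5\,b}{\lambda^2}+\frac{\beta_1}{2\lambda\phi(\tau/\lambda)} .
$$

Multiply by $|a-a'|\le4$ and add the cost of the first step. $\square$

### A.3 Proof of Lemma 4.1

The probability density

$$
k_0(x)=\frac38\Big(\frac{\sin(\pi x/4)}{\pi x/4}\Big)^4
$$

has mean zero and variance $12/\pi^2$. Its characteristic function $\hat k_0$ vanishes outside $(-\pi,\pi)$. By Poisson summation,

$$
\sum_{l\in\mathbb Z}k_0(l-x)e^{\mathrm i\xi l}=e^{\mathrm i\xi x}\hat k_0(\xi),\qquad|\xi|\le\pi.
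$$

Taking $\xi=0$ shows that we may round $x$ to the integer $l$ with probability $k_0(l-x)$. The sum of independent roundings of $x_1,\dots,x_N$ has characteristic function $e^{\mathrm i\xi\sum_i x_i}\hat k_0(\xi)^N$ on $[-\pi,\pi]$. This determines an integer-valued law, which therefore depends only on $\sum_i x_i$. Its mean is $\sum_i x_i$ and its variance is $12N/\pi^2$.

Let $\Lambda=4d\sqrt n/\delta$, and let $Q$ be the smallest prime exceeding $2\Lambda(2B/\delta+1)$. Each user rounds the coordinates of $\Lambda u_i$ independently and reduces them modulo $Q$. The server divides the centered representative of the sum by $\Lambda$.

By Markov's inequality, the rescaled rounding error exceeds $1$ in $\ell_1$ with probability at most $\delta/2$. Likewise $\Pr\{\|U\|_\infty>2B/\delta\}\le\delta/2$. Outside these events there is no wrap-around. $\square$

### A.4 Proofs of Theorems 3.1 and 3.3

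We first record what the pilot certifies. Write $\mathcal W_1$ for the Wasserstein distance.

**Lemma A.1.** Let $F_j$ be the empirical law of column $j$ if the table is fixed, and let $F_j=P_j$ if the rows are i.i.d. With probability at least $1-\beta_0$, both arms satisfy $\mathcal W_1(\hat P_j,F_j)\le\zeta$. On this event, a fixed table satisfies

$$
n(\hat v-\hat h^+)-2bn\zeta\le\sum_{i=1}^nV(y_i)\le n(\hat v-\hat h^-)+2bn\zeta, \tag{10}
$$

and i.i.d. rows satisfy $\mathsf{Var}(A_i\mid W)\le\hat v+2b\zeta$ for $i\notin D$.

**Proof.** Consider one of the $2J$ cumulative sums. Each pilot user contributes a variable in $[0,b/2]$ with second moment at most $b/2$. By Bernstein's inequality, the sampling error exceeds $\sqrt{n_0bL_0}+bL_0/6$ with probability at most $2e^{-L_0}$.

This also holds for a fixed table. First average the moment generating function over the coins. Hoeffding (1963, Theorem 4) then bounds it by its value under sampling with replacement.

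The noise in the cumulative sum consists of at most $J$ Laplace variables. Its moment generating function at $1/(2\lambda_0\sqrt J)$ is at most $(1-1/(4J))^{-J}\le4/3$. So its absolute value exceeds $2\lambda_0\sqrt JL_0$ with probability at most $\frac83e^{-L_0}$.

Including discretization, the total failure probability is at most $\frac{28}3Je^{-L_0}+\beta_0/15=\beta_0$. Otherwise every normalized cumulative sum has error at most

$$
\sqrt{bL_0/n_0}+3\lambda_0L_0\sqrt J/n_0 .
$$

Running maxima and clipping preserve this bound. Integrating over $[-1,1]$ and adding the binning error $1/J$ gives $\mathcal W_1(\hat P_j,F_j)\le\zeta$.

The function $V$ is $4/p_j$-Lipschitz in $y(j)$. Transport each coordinate of a uniformly chosen row optimally to $\hat P_j$. This produces a coupling of $\hat P_t$ and $\hat P_c$, and it changes the mean of $V$ by at most $4\zeta/q=2b\zeta$. By (2), the mean of $V$ under any such coupling lies in $[\hat v-\hat h^+,\hat v-\hat h^-]$. This proves (10).

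For i.i.d. rows, $\mathsf{Var}(A_i\mid W)\le\sum_j p_j^{-1}\int(y-\hat m_j)^2\,dP_j(y)$. Each integrand is $4$-Lipschitz, which gives the last claim. $\square$

**Proof of Theorem 3.1.** Let two tables differ in row $i$. By (G1), it suffices to condition separately on $i\in D$ and on $i\notin D$.

Suppose $i\in D$, and fix $D$. Let $f$ be the density of the noisy pilot sum without the data vector of user $i$. Then $\log f$ is $1/\lambda_0$-Lipschitz in $\ell_1$. Adding that vector and averaging over $T_i$ multiplies $f$ by a factor between

$$
\sum_jp_je^{-1/(p_j\lambda_0)}\ge e^{-2/\lambda_0}\qquad\text{and}\qquad\sum_jp_je^{1/(p_j\lambda_0)}\le1+\frac3{\lambda_0}.
$$

Here we used Jensen's inequality and $1/(p_j\lambda_0)\le1/2$. The log-likelihood ratio between the two tables is thus at most $5/\lambda_0$ in absolute value. By (G3), the distance is at most $20/(3\lambda_0)\le\mu$. The rest of the server's view is a post-processing that does not use row $i$.

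Now condition on $i\notin D$. Then $W$ has the same law under both tables. Let $S=G+\sum_{l\notin D,\,l\ne i}A_l$. On the event of Lemma A.1 for the first table, (5) and (10) give

$$
\mathsf{Var}(S\mid W)\ge\rho+n(\hat v-\hat h^+)-2bn\zeta-2b(n_0+1)\ge\tau^2 .
$$

Since $\Pr\{i\notin D\}\ge1/2$, this fails with conditional probability at most $2\beta_0$. Lemma 3.2, condition (4) and Lemma 4.1 complete the proof. $\square$

**Proof of Theorem 3.3.** Condition on a value of $W$ in the event of Lemma A.1, which fails with probability at most $\beta$. The variables $A_i$, $i\notin D$, are then independent. The variance of $G+\sum_{i\notin D}A_i$ is at most $n\hat v+\Gamma+\rho$ for PATE, and at most $n(\hat v-\hat h^-)+\Gamma+\rho$ for SATE. In each case it is at most $\hat S_\star^2+2\Gamma$.

By Lemma 3.4, except with probability $\alpha-4\beta$, this sum differs from its conditional mean by at most

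$$
z'\sqrt{\hat S_\star^2+2\Gamma}+b(2+z'^2/3).
$$

For PATE, the conditional mean is $n_1\Delta_{\mathsf p}$. For SATE, it is

$$
n_1\Delta_{\mathsf s}-\sum_{i\in D}\big(y_i(t)-y_i(c)-\Delta_{\mathsf s}\big).
$$

Three further errors remain. Each exceeds the stated bound with unconditional probability at most $\beta$.

- The last sum is at most $\sqrt{8n_0L}$ in absolute value, by Hoeffding's inequality for sampling without replacement.
- $|\Xi|\le2\lambda L$, because $\mathbb Ee^{\Xi/(2\lambda)}=16/9$.
- The discretization error is at most $1$.

Finally, $2\bar\Phi(z')\ge\beta$ gives $z'^2\le2L$, and $L\ge\log20$. Hence $b(2+z'^2/3)+1\le2bL\le\lambda L$. A union bound finishes the proof. $\square$

### A.5 Proof of Theorem 5.1

Let $\Sigma=\sqrt{n/q}+1/\mu$. The independent coupling gives $h^-\le\sigma_t^2+\sigma_c^2$, so $v-h^-\ge\min_j\sigma_j^2/(2q)$. Also $h^-\le h^+\le v\le1/q$. Therefore

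$$
ns_{\mathsf s}\asymp ns_{\mathsf p}\asymp\Sigma, \tag{11}
$$

with constants depending only on $\min_j\sigma_j$.

Let $\eta=(\log\kappa)^{-1/2}$, and choose

$$
\tau=\frac{4(1+\eta)}\mu,\quad\lambda=\eta\Sigma,\quad n_0=\lceil\eta n\rceil,\quad J=\lceil1/\eta\rceil,\quad\beta=\frac{\eta\alpha}5,\quad\beta_0=\eta^3\phi(8/\eta).
$$

For large $n$ we have $\kappa^{-1/8}\le\eta\le1$. Then $\tau/\lambda\le8/\eta$ and $\lambda/b\ge\eta\sqrt\kappa/2\to\infty$. Since $\Sigma^2\ge4\sqrt{n/q}/\mu$, the left side of (4) is at most

$$
\mu\big(1-\eta/2+18\eta^2+4\eta^2\big).
$$

So the tuning is admissible for all large $n$. For the remaining $n$, use any admissible tuning.

We have $L_0=O(\eta^{-2})$ and $b/n_0\le\lambda_0/n_0\le9/(\eta\kappa)$. Hence $\zeta=O(\eta)$ and $\Gamma=o(\Sigma^2)$. By Lemma A.1, $\hat P\to P$ in probability, so $\hat S_\star^2=n^2s_\star^2+o_P(\Sigma^2)$. Moreover $\lambda L+\sqrt{n_0L}=o(\Sigma)$, $n_1/n\to1$ and $z'\to z_{1-\alpha/2}$. The claimed width follows from (11).

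In Lemma 4.1 we can take $B$ polynomial in $n$, and $\log(1/\beta_0)=O(\log n)$. Each coordinate therefore takes $O(\log n)$ bits. The pilot has $2J=O(\sqrt{\log n})$ coordinates, and the main round has one. $\square$

### A.6 Proof of Theorem 5.2

Suppose the conclusion fails for some $c<1$. Write $z=z_{1-\alpha/2}$, and choose $c'\in(c,1)$ and $\epsilon>0$ with

$$
1-\alpha-\epsilon>2\Phi(c'z)-1. \tag{12}
$$

Let $\hat\Delta$ be the midpoint of $\mathcal I_n$, or $0$ if it has none. There is a weak neighborhood $\mathcal U$ of $P$ such that, for all large $n$ and all instances in $\mathcal U$,

$$
\Pr\{|\hat\Delta-\Delta_\star|\le czs_\star\}\ge1-\alpha-\epsilon. \tag{13}
$$

Otherwise, shrinking the neighborhoods and using the coverage assumption would produce the sequence that the theorem asserts.

**Two indistinguishable models.** Choose a finite grid $\mathcal Y\subset[-1,1]$ containing $\pm1$, and a pair $P'$ in the interior of $\mathcal U$ with full support on $\mathcal Y$. Mix each extreme coupling of $P'$ with the same small proportion of the independent coupling. This gives couplings $\Pi^\pm$ with full support on $\mathcal Y^2$. Their effect variances $g^\pm$ satisfy $g^-\le g^+\le v':=v(P')$.

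Let $s$ be $s_\star$ computed from $(v',g^+,g^-)$. By continuity and (11), these choices can be made so that $cs_\star\le c's$ for all $n$ and $ns\asymp\Sigma$. In particular, $s\to0$, $ns\to\infty$ and $(nq)^{-1/2}=O(s)$.

Let $r_n=\sqrt s$, and let $U$ be uniform on the ball of radius $r_n$ in the space of zero-sum matrices indexed by $\mathcal Y^2$. In model $\pm$, the rows are i.i.d. from $\Pi^\pm+U$ given $U$. For large $n$ these are probability distributions with the same marginals. Thus $U$, the observations and $\hat\Delta$ have the same joint law in both models.

Pass to a subsequence along which

$$
\frac{v'}{ns^2}\to\bar v,\qquad\frac{g^\pm}{ns^2}\to\bar g^\pm,\qquad\frac4{n\mu s}\to a .
$$

These limits are finite. We may also assume that the following weak limits exist on $[-\infty,\infty]$:

- $\mathcal L$, the limit law of $(\hat\Delta-\Delta_{\mathsf p})/s$;
- $\mathcal L^0$, the limit law of $(\hat\Delta-\bar X_t+\bar X_c)/s$, where $\bar X_j$ is the observed mean in arm $j$;
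- $\mathcal L^\pm$, the limit law of $(\hat\Delta-\Delta_{\mathsf s})/s$ in model $\pm$.

The first two are common to both models.

**Three convolution identities.** We show that

$$
\mathcal L=\mathcal L^+*N(0,\bar g^+)=\mathcal L^-*N(0,\bar g^-)=\mathcal L^0*N(0,\bar v). \tag{14}
$$

In model $\pm$, let $\theta=\Pi^\pm+U$, with prior density $w_n$, and let $C$ be the vector of row counts. The likelihood has the form $m(C)\mathcal D_C(\theta)$, where $\mathcal D_C$ is the Dirichlet density with parameters $C+1$. Given $C$, draw $\theta'\sim\mathcal D_C$ independently of everything else.

The triple $(\theta,C,\theta')$ has density $w_n(\theta)m(C)\mathcal D_C(\theta)\mathcal D_C(\theta')$. Exchanging $\theta$ and $\theta'$ therefore changes its law in total variation by

$$
\mathbb E\big(1-w_n(\theta')/w_n(\theta)\big)_+ .
$$

This tends to zero. Indeed, $\theta'-\theta=O_P(n^{-1/2})=o_P(r_n)$, and $w_n$ is the rescaling by $r_n$ of a fixed density that is continuous almost everywhere.

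Given $C$, the error $\hat\Delta-\Delta_{\mathsf s}$ is independent of $\theta$, so we may replace $\theta$ by $\theta'$ when computing $\mathcal L$. By the central limit theorem for Dirichlet vectors, the conditional law of $(\Delta_{\mathsf s}-\Delta_{\mathsf p}(\theta'))/s$ given $C$ converges in probability to $N(0,\bar g^\pm)$. This proves the first two identities.

For the third, repeat the argument with $\theta$ the pair of marginals, and with $C$ the assignment vector together with the observed counts in each arm. Now $\mathcal D_C$ is a product of two Dirichlet densities, and $\theta'-\theta=O_P((nq)^{-1/2})=o_P(r_n)$. The prior is a surjective affine image of the uniform law on a ball, so its density has the required form. The conditional law of $(\bar X_t-\bar X_c-\Delta_{\mathsf p}(\theta'))/s$ converges in probability to $N(0,\bar v)$. This proves (14).

Convolution preserves the masses at $\pm\infty$, and Gaussian characteristic functions have no zeros. We may therefore cancel $N(0,\bar g^-)$ in (14):

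$$
\mathcal L^-=\mathcal L^+*N(0,\bar g^+-\bar g^-)=\mathcal L^0*N(0,\bar v-\bar g^-). \tag{15}
$$

**The privacy constraint.** Call a law *$a$-masking* if its $d_G$-distance from its translate by $x$ is at most $x/a$ for all $x>0$. Every law is $0$-masking. We claim that $\mathcal L^+$ is $a$-masking, and may assume $a>0$.

Work in model $+$, with $C$ again the row counts. Let $k=\lfloor xns/4\rfloor$. Obtain $C'$ from $C$ by changing $k$ rows from $(-1,1)$ to $(1,-1)$. This is possible with probability tending to one; otherwise set $C'=C$. The change raises the SATE by $4k/n=(x+o(1))s$.

The laws of $C$ and $C'$ are $o(1)$ apart in total variation. To see this, note that $m(C)$ is constant for the multinomial likelihood. The probability of a count vector is therefore proportional to the mass that its Dirichlet law gives to the prior ball. At both $C$ and $C'$, this mass tends to one in probability, because $k/n+n^{-1/2}=o(r_n)$. So the ratio of the two point probabilities tends to one in probability, which gives the assertion.

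Given the counts, the table is a uniformly random arrangement. Arrangements of $C$ and $C'$ can be coupled to differ in at most $k$ rows. Let $\hat\Delta'$ be the output on the second table. By (G1), the laws of

$$
\frac{\hat\Delta-\Delta_{\mathsf s}(C)}s\qquad\text{and}\qquad\frac{\hat\Delta'-\Delta_{\mathsf s}(C)}s
$$

are within $d_G$-distance $k\mu$, which tends to $x/a$. They converge to $\mathcal L^+$ and to its translate by $x$.

Bounds on $d_G$ pass to weak limits. By concavity of $u\mapsto\Phi(\Phi^{-1}(u)+d)$ for $d\ge0$, the defining inequalities extend to continuous tests with values in $[0,1]$. They survive the limit, and then extend back to indicators by approximation. This proves the claim.

**Conclusion.** If a law is $a$-masking, its convolution with $N(0,g)$ is $\sqrt{a^2+g}$-masking. This follows from (G2) by splitting a shift between the two summands in the ratio $a^2:g$.

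For PATE, the normalization gives $\max\{\bar v,\bar g^++a^2\}=1$, so (14) shows that $\mathcal L$ is $1$-masking. For SATE, it gives $\max\{\bar v,\bar g^++a^2\}-\bar g^-=1$, so (15) shows that $\mathcal L^-$ is $1$-masking.

Compare a $1$-masking law with its translate by $2w$ on the set $[-\infty,w]$. This shows that the law gives mass at most $2\Phi(w)-1$ to $(-w,w]$. Letting $w\downarrow c'z$, it gives mass at most $2\Phi(c'z)-1$ to $[-c'z,c'z]$.

On the other hand, the random instance in model $-$ lies in $\mathcal U$ with probability tending to one. By (13) and the portmanteau theorem, the same closed interval has mass at least $1-\alpha-\epsilon$. This contradicts (12). $\square$
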